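\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\def\hL{\mathcal{L}_D}
\def\eps{\varepsilon}
\def\E{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Recognizing from Samples the Sources that have the Maximum Minimum Expected Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix $D\ge2$, and let $\hL(P)$ be the expected length of an optimal $D$-ary prefix code for a probability mass function (PMF) $P$ on $n$ symbols. Manickam characterized the PMFs that maximize $\hL$. We determine how far this characterization can be carried when the source is known only through its output: how many samples does it take to tell a maximizer from a PMF at which $\hL$ is at least $\eps$ below the maximum? When $n$ is not a power of $D$ and $\eps\le1$, $O(\sqrt n/\eps^2)$ samples suffice. For large powers of $D$ we prove lower bounds that rule out such a test, and we give tests that match them. For every fixed $\eps$ outside a sequence tending to zero, the answer is $\Theta(n^{1-1/k})$ for an integer $k=k(\eps)$. As $\eps\to0$ we have $k\sim\sqrt{\kappa_D/\eps}$, with an explicit constant $\kappa_D$. For all $\eps\le1/\ln^2n$, the answer is $\Theta(n/(\eps^2\ln^3n))$.
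\end{abstract}

\section{Introduction to the Problem}
A source with $D^m$ symbols can always be encoded with $m$ letters per symbol from an alphabet of size $D$. For some sources no prefix code does better. This paper is about how hard it is to recognize such sources by observing them.

Let us first fix the notation. A PMF $P$ on $n$ symbols has positive probabilities, which we list as $p_1\ge p_2\ge\cdots\ge p_n$. An observer of the source does not know this order. Let $\hL(P)$ be the least expected length of a $D$-ary prefix code for $P$, which is attained by a Huffman code \cite{Huffman}. Hwang \cite{Hwang} showed that $\hL$ is largest at the uniform distribution $U_n$. Let us call
\[
\Delta(P)=\hL(U_n)-\hL(P)
\]
the \emph{deficit} of $P$. As in \cite{Manickam}, a PMF with deficit zero is a \emph{point of maximum}. Completing a result of Geckinli \cite{Geckinli}, Manickam \cite[Theorem~3]{Manickam} proved the following. If $n>D$ is not a power of $D$, then $U_n$ is the only point of maximum. If $n=D^m$, then $P$ is a point of maximum iff
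\begin{equation}\label{eq:criterion}
p_1\le p_{n-D+1}+\cdots+p_n .
\end{equation}

To apply this theorem one must know the probabilities exactly. A natural improvement would be a version that works from samples. Let $S(n,\eps)$ be the least number of independent samples with which some test accepts every point of maximum, and rejects every $P$ with $\Delta(P)\ge\eps$, in each case with probability at least $2/3$.

When $n$ is not a power of $D$, the characterization reduces to the equation $\sum_ip_i^2=1/n$, and counting collisions gives $S(n,\eps)=O(\sqrt n/\eps^2)$ for $\eps\le1$. Since \eqref{eq:criterion} is a single inequality, one may hope for a similar test when $n=D^m$. We will see that there is none. Define
\begin{equation}\label{eq:kappa}
\gamma=\max_{s,t\ge0}\frac{t^2+Ds^2}{\cosh^2t+\cosh^2s},\qquad \kappa_D=\frac{D-1}{D}\,\gamma .
\end{equation}
Numerically, $\kappa_2\approx0.356$. For large powers $n$ of $D$ we prove the following.
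\begin{itemize}
\item[i)] There are thresholds $\infty=\eps_1\ge\eps_2\ge\cdots$, with $\eps_k\sim\kappa_D/k^2$, such that $S(n,\eps)=\Theta(n^{1-1/k})$ for each fixed $\eps\in(\eps_k,\eps_{k-1})$. For binary codes, $\eps_2=(2-\sqrt2)/4$.
\item[ii)] If $\eps\to0$ and $\eps\ge1/\ln^2n$, then $S(n,\eps)$ has order $\eps^{-1/2}n^{1-(1+o(1))\sqrt{\eps/\kappa_D}}$.
\item[iii)] If $\eps\le1/\ln^2n$, then $S(n,\eps)=\Theta(n/(\eps^2\ln^3n))$.
\end{itemize}
Thus, for a small fixed $\eps$, adding one symbol to the source can raise the number of samples needed from order $\sqrt n$ to more than $n^{0.99}$.

We know of no earlier study of $S(n,\eps)$. Raskhodnikova et al.\ \cite{RRRS} treat compressibility under Huffman coding through the entropy, whose estimation to constant accuracy takes $\Theta(n/\log n)$ samples \cite{VV,WY,JVHW}. The entropy does not settle our question, since that of a point of maximum can itself be a constant below $\log n$. The closest results in testing are those of Batu and Canonne \cite{BC}, where the exponent $2/3$ arises for uniformity on an unknown support, and those of \cite{JN,BCG}, where testing positivity in Gaussian noise is shown to be nearly as hard as estimation.

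Our general method comes from this literature. Lower bounds by moment matching appear in \cite{RRSS,Valiant,WY}, local polynomial estimators with sample splitting in \cite{WY,JVHW}, and Chebyshev polynomials are used for a related purpose in \cite{WYunseen}. What has to be done here is to express the deficit in a form to which these tools apply, and to solve the resulting extremal problem. The expression for the deficit is the subject of the next section.

Throughout, $D$ is fixed and $n$ is sufficiently large. Implied constants depend only on $D$ unless stated otherwise.

\section{The Deficit}
By a \emph{measure} we will mean a nonnegative measure with finite support in $(0,\infty)$. The unit mass at $x$ is $\delta_x$, and the $j$th moment of $\nu$ is $M_j(\nu)=\int x^j\,d\nu$. For a PMF $P$, put $x_i=np_i$ and $\nu_P=\frac1n\sum_i\delta_{x_i}$, and write $M_j(P)=M_j(\nu_P)$. Note that $M_0(P)=M_1(P)=1$.

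Let us call a measure \emph{flat} if it is supported in an interval of the form $[a,Da]$, and call $P$ flat if $\nu_P$ is flat. When $n=D^m$, every flat PMF satisfies \eqref{eq:criterion}, and every PMF satisfying \eqref{eq:criterion} has $x_1\le D$.

For $b,x>0$, define
\begin{equation}\label{eq:phi}
\phi_b(x)=\max_{j\in\mathbb Z}\Big(jx-b\,\frac{D^j-1}{D-1}\Big)
=\sum_{j\ge0}(x-bD^j)_++\sum_{j\ge1}(bD^{-j}-x)_+ .
\end{equation}
The two expressions agree because the quantity being maximized is $0$ at $j=0$ and changes by $x-bD^j$ from $j$ to $j+1$. The function $\phi_b$ is nonnegative and vanishes on $[b/D,b]$. Put
\[
\Phi(\nu)=\inf_{b>0}\int\phi_b\,d\nu .
\]
Adding mass to $\nu$ cannot decrease $\Phi$. Since $\phi_{cb}(cx)=c\,\phi_b(x)$, the ratio $\Phi(\nu)/M_1(\nu)$ is unchanged when $\nu$ is dilated or multiplied by a constant.

The following quantitative form of \eqref{eq:criterion} comes from the usual Lagrangian relaxation of Kraft's inequality.

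\begin{lemma}\label{lem:deficit}
If $n=D^m$, then $\Phi(\nu_P)-p_1\le\Delta(P)\le\Phi(\nu_P)$.
\end{lemma}
\begin{proof}
Write the codeword lengths as $m-j_i$. By Kraft's inequality, $\Delta(P)$ is the maximum of $\frac1n\sum_ij_ix_i$ over integers $j_i$ with $\frac1n\sum_iD^{j_i}\le1$. The upper bound now follows from \eqref{eq:phi}.

The function $b\mapsto\int\phi_b\,d\nu_P$ is convex and tends to infinity at both ends of $(0,\infty)$. Let $b$ minimize it. Let $j_i^-$ and $j_i^+$ be the smallest and largest maximizers in \eqref{eq:phi} at $x=x_i$. Either they are equal, or $j_i^+=j_i^-+1$ and $x_i=bD^{j_i^-}$. The signs of the one-sided derivatives at $b$ give
\[
\frac1n\sum_iD^{j_i^-}\le1\le\frac1n\sum_iD^{j_i^+}.
\]
Start from $j_i=j_i^-$ and raise the $j_i$ to $j_i^+$ one at a time, stopping if the next step would violate Kraft's inequality. A step increases $\frac1n\sum_iD^{j_i}$ by at most $(D-1)p_1/b$, so at the end $1-\frac1n\sum_iD^{j_i}\le(D-1)p_1/b$. Each $j_i$ is still a maximizer. Hence
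\[
\frac1n\sum_ij_ix_i=\Phi(\nu_P)-\frac b{D-1}\Big(1-\frac1n\sum_iD^{j_i}\Big)\ge\Phi(\nu_P)-p_1.\qedhere
\]
\end{proof}

Two more observations will let us handle deficits smaller than $1/n$.

\begin{remark}\label{rem:exchange}
Let $n=D^m$. Suppose that $P$ has $q$ symbols of probability $p$ and $Dq$ other symbols of probability $p'$. Giving these the lengths $m-1$ and $m+1$ respectively, and the rest the length $m$, satisfies Kraft's inequality. Thus $\Delta(P)\ge q(p-Dp')$.
\end{remark}

\begin{remark}\label{rem:average}
Let $n=D^m$, and let $\bar P$ be obtained by replacing the lowest $D$ probabilities of $P$ by their average. The first step of the Huffman algorithm merges these $D$ symbols in both PMFs, so $\Delta(\bar P)=\Delta(P)$. If $P$ is a point of maximum, then $\bar P$ is flat by \eqref{eq:criterion}.
\end{remark}

We will also need upper bounds on $\phi_b$.

\begin{lemma}\label{lem:phibound}
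Let $a=b/D$ and $\psi(x)=(x-a)/(b-a)$. For all $x>0$,
\begin{align}
\phi_b(x)&\le\frac xb\,(x-b)_++\frac D{D-1}\,(a-x)_+,\label{eq:phi1}\\
\phi_b(x)&\le\psi(x)^2(x-b)_++(1-\psi(x))^2(a-x)_+.\label{eq:phi2}
\end{align}
\end{lemma}
\begin{proof}
Let $x>b$. If the first sum in \eqref{eq:phi} has $J$ positive terms, then $J\le D^{J-1}<x/b$, and each term is at most $x-b$. Also $\psi(x)\ge x/b>1$. This gives both bounds.

Let $x<a$. Summing $(aD^{-j}-x)_+\le D^{-j}(a-x)$ over $j\ge0$ gives \eqref{eq:phi1}. If $x\ge a/D$, then $\phi_b(x)=a-x$ and $1-\psi(x)\ge1$. If $x<a/D$, then $(1-\psi(x))^2\ge(1+1/D)^2\ge D/(D-1)$. In both cases \eqref{eq:phi2} follows.
\end{proof}

Let us now dispose of the case in which $n$ is not a power of $D$.

\begin{lemma}\label{lem:nonpower}
If $D^m<n<D^{m+1}$ and $0<\eps\le1$, then $S(n,\eps)=O(\sqrt n/\eps^2)$.
\end{lemma}
\begin{proof}
Put $L_0=m+\frac{D(n-D^m)}{(D-1)n}$. An optimal code for $U_n$ has $D^m-\lceil(n-D^m)/(D-1)\rceil$ words of length $m$ and the rest of length $m+1$ \cite{Manickam}. So $\hL(U_n)\le L_0+1/n$.

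Lengths $m-j_i$ satisfy Kraft's inequality iff $\frac1n\sum_iD^{j_i}\le D^m/n$. Hence \eqref{eq:phi} with $b=D$ gives $\hL(P)\ge L_0-\int\phi_D\,d\nu_P$. By \eqref{eq:phi1}, $\phi_D(x)\le2|x-1|+(x-1)^2$. With $d=\sqrt n\,\|P-U_n\|_2$, we get $\Delta(P)\le2d+d^2+1/n$.

It follows that $\Delta(P)\le5d$ when $1/(2\sqrt n)\le d\le1$. For smaller $d>0$, extend the ray from $U_n$ through $P$ until $d=1/(2\sqrt n)$. The point reached is a PMF. Since $\Delta$ is convex and $\Delta(U_n)=0$, the bound $\Delta(P)\le5d$ holds here too.

Thus $\Delta(P)\ge\eps$ implies $d\ge\eps/5$. The collision test distinguishes $P=U_n$ from $\|P-U_n\|_2\ge\alpha/\sqrt n$ with $O(\sqrt n/\alpha^2)$ samples for $0<\alpha\le1$ \cite{DGPP}. Take $\alpha=\eps/5$.
\end{proof}

From now on, $n$ is a power of $D$.

\section{Matching Moments}
Let us say that two measures \emph{match to order $k$} if their moments of orders $0,1,\ldots,k$ agree. How large can the deficit of a source be if it matches a point of maximum to order $k$? Lemma \ref{lem:deficit} suggests the definition
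\begin{equation}\label{eq:epsk}
\eps_k=\sup\Big\{\frac{\Phi(\nu)}{M_1(\nu)}:\ \nu\ne0\text{ matches some flat measure to order }k\Big\}.
\end{equation}
This sequence is non-increasing.

We have $\eps_1=\infty$. Indeed, every nonzero measure matches a point mass to order $1$. For a positive integer $J$, take $\theta=D^{-J}/2$ and $\nu=\theta\delta_{1/\theta}+(1-\theta)\delta_1$. Using $j=J$ and $j=-1$ in \eqref{eq:phi} at the two atoms gives $\Phi(\nu)\ge J-1$, while $M_1(\nu)\le2$.

The definition tolerates small errors in the moments.

\begin{lemma}\label{lem:continuity}
Let $\mu$ be a flat probability measure with mean $1$. Let $\nu$ be a probability measure with $|M_j(\nu)-M_j(\mu)|\le\eta$ for $1\le j\le k$. Then $\Phi(\nu)\le\eps_k(1+C_k\eta)$, where $C_k$ depends only on $k$ and $D$.
\end{lemma}
\begin{proof}
The support of $\mu$ lies in $[a,Da]$ for some $a\in[1/D,1]$. Take $k+1$ equally spaced points of this interval, including its ends. Inverting a Vandermonde matrix gives a signed measure $\xi_+-\xi_-$ on these points whose moments of orders $0,\ldots,k$ are those of $\mu-\nu$. Its total variation is $O_k(\eta)$, uniformly in $a$. Now $\nu+\xi_+$ matches the flat measure $\mu+\xi_-$ to order $k$. Hence $\Phi(\nu)\le\Phi(\nu+\xi_+)\le\eps_kM_1(\mu+\xi_-)$.
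\end{proof}

Let $T_r$ be the Chebyshev polynomial of degree $r$, so that $T_r(\cos\theta)=\cos r\theta$ and $T_r(\cosh\theta)=\cosh r\theta$. We have
\begin{equation}\label{eq:cheb}
1+\frac z2\le T_r\Big(1+\frac z{2r^2}\Big)\le\cosh\sqrt z\qquad(z\ge0).
\end{equation}
The first inequality holds because $T_r$ is convex on $[1,\infty)$ and $T_r'(1)=r^2$. The second holds because $1+z/(2r^2)\le\cosh(\sqrt z/r)$. Also, the recurrence $T_{r+1}(y)=2yT_r(y)-T_{r-1}(y)$ gives
\begin{equation}\label{eq:growth}
\|y\|\le5\ \Longrightarrow\ \|T_r(y)\|\le11^r .
\end{equation}
Here $\|y\|$ may be the modulus of a complex number $y$, or the sum of the absolute values of the coefficients of a polynomial $y$.

\subsection{Sources that Imitate a Point of Maximum}
The next lemma hides an atom outside an interval. The measure $\mu_v$ in it is, up to normalization, the extrapolation design of Hoel and Levine \cite{HL}.

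\begin{lemma}\label{lem:extrapolate}
Let $I=[c-h,c+h]\subset(0,\infty)$ with $h>0$, and let $v=c+hy>0$ with $|y|\ge1$. For each $r\ge1$ there are measures $\mu_v$ and $\omega_v$ supported in $I$ such that $\delta_v+\omega_v$ matches $\mu_v$ to order $2r$, and
\[
M_0(\mu_v)=T_r(y)^2,\qquad M_1(\mu_v)=c\,T_r(y)^2+h\,T_r(y)T_{r-1}(y).
\]
\end{lemma}
\begin{proof}
Let $y_j=\cos(j\pi/2r)$ for $0\le j\le2r$. Every polynomial $f$ of degree at most $2r$ satisfies
\[
f(y)=\sum_j\Lambda_jf(y_j),\qquad\Lambda_j=\prod_{i\ne j}\frac{y-y_i}{y_j-y_i}.
\]
The numerator of $\Lambda_j$ is nonnegative, being a product of $2r$ factors of the same sign. The denominator has the sign $(-1)^j$. Place the mass $|\Lambda_j|$ at $c+hy_j$, assigning it to $\mu_v$ for even $j$ and to $\omega_v$ for odd $j$. The displayed identity says that the measures match.

At $y_j$ the polynomials $T_r^2$ and $T_rT_{r-1}$ take the values $1$ and $y_j$ when $j$ is even, and both vanish when $j$ is odd. Using them as $f$ gives the two moments.
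\end{proof}

\begin{lemma}\label{lem:pair}
For all large $r$ there are measures $\mu^{(r)}$ on $[1,D]$ and $\nu^{(r)}$ on $[1/2,2D]$ that match to order $2r$ and have a total mass independent of $r$. Further, $\nu^{(r)}\ge\delta_v+D\delta_u$ for two points $u<v$ with
\[
\frac{v-Du}{M_1(\nu^{(r)})}=\frac{\kappa_D+o(1)}{4r^2}\qquad(r\to\infty).
\]
\end{lemma}
\begin{proof}
Let $(s,t)$ attain the maximum in \eqref{eq:kappa}, and let $h=(D-1)/2$. Apply Lemma \ref{lem:extrapolate} to $I=[1,D]$ with $y=\cosh(t/r)$ and with $y=-\cosh(s/r)$, that is, to the points
\[
v=D+h\big(\cosh(t/r)-1\big),\qquad u=1-h\big(\cosh(s/r)-1\big).
\]
Take $\mu^{(r)}=\mu_v+D\mu_u$ and $\nu^{(r)}=\delta_v+\omega_v+D(\delta_u+\omega_u)$. The total mass is $\cosh^2t+D\cosh^2s$. The first moment tends to $D\cosh^2t+D\cosh^2s$. Finally, $v-Du\sim(D-1)(t^2+Ds^2)/(4r^2)$.
\end{proof}

\subsection{Optimality of the Construction}
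To show that no pair of measures does asymptotically better, we bound $\phi_b$ by a polynomial. The sharp constant is obtained by shifting $b$ slightly away from the end of the interval.

\begin{lemma}\label{lem:poly}
For all large $r$ there are a number $b>0$ and a polynomial $Q$ of degree at most $2r+2$, with $\|Q\|=O(121^r)$, such that $Q\ge\phi_b$ on $(0,\infty)$ and
\[
Q(x)\le\frac{\kappa_D+o(1)}{4r^2}\,x\qquad\text{uniformly for }x\in[1,D].
\]
\end{lemma}
\begin{proof}
Put $F(z)=T_r(1+z/(2r^2))^2$. We first note that
\begin{equation}\label{eq:F}
F(z)\ge1+z\qquad\text{for all real }z.
\end{equation}
To see this, write $y=1+z/(2r^2)$. For $y\ge1$ use \eqref{eq:cheb}, and for $y\le-1$ use $F(z)\ge1$. For $y=\cos\theta$ we have $1-F(z)=\sin^2r\theta\le r^2(1-y^2)\le2r^2(1-y)=-z$.

Define
\[
\gamma_r=\sup_{z,z'\ge0}\frac{z+Dz'}{F(z)+F(z')},\qquad\sigma=\sup_{z\ge0}\big(z-\gamma_rF(z)\big).
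\]
As $r\to\infty$, $F(z)$ tends to $\cosh^2\sqrt z$ uniformly on bounded subsets of $[0,\infty)$. Since $F(z)\ge(1+z/2)^2$ for $z\ge0$, the ratio above tends to zero as $z+z'\to\infty$, uniformly in $r$. Hence $\gamma_r\to\gamma$. The definitions give
\begin{equation}\label{eq:lines}
z-\sigma\le\gamma_rF(z),\qquad Dz+\sigma\le\gamma_rF(z)\qquad(z\ge0).
\end{equation}
Taking $z=0$ shows that $|\sigma|\le\gamma_r$.

Let $cz+c'$ be either left-hand side in \eqref{eq:lines}, so that $c\in\{1,D\}$ and $c'\le\gamma_r$. Put $\beta_c=\min(c,\gamma_r)$. We claim that
\begin{equation}\label{eq:edge}
(cz+c')_+\le\beta_cF(z)+\gamma_r-\beta_c\qquad\text{for all real }z.
\end{equation}
The right-hand side is nonnegative. If $c>\gamma_r$ and $z\ge0$, the claim follows from \eqref{eq:lines}. In all other cases $cz\le\beta_cz$, and it follows from \eqref{eq:F}.

Now let
\[
\tau=\frac{D-1}{4r^2},\qquad b=D+\sigma\tau,\qquad a=\frac bD,\qquad
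G_c(x)=\beta_c\,T_r\Big(\frac{2x-D-1}{D-1}\Big)^2+\gamma_r-\beta_c .
\]
The squared Chebyshev polynomial here equals both $F((x-D)/\tau)$ and $F((1-x)/\tau)$. Applying \eqref{eq:edge} at these two arguments gives
\[
(x-b)_+\le\tau G_1(x),\qquad(a-x)_+\le\frac\tau DG_D(x).
\]
With $\psi(x)=(x-a)/(b-a)$, define
\[
Q=\tau\Big(\psi^2G_1+\frac1D(1-\psi)^2G_D\Big).
\]
Then $Q\ge\phi_b$ by \eqref{eq:phi2}, and $\|Q\|=O(121^r)$ by \eqref{eq:growth}.

On $[1,D]$ we have $0\le G_c\le\gamma_r$, and $\psi$ tends uniformly to $\psi_0=(x-1)/(D-1)\in[0,1]$. Since
\[
\psi_0^2+\frac{(1-\psi_0)^2}D\le\psi_0+\frac{1-\psi_0}D=\frac xD,
\]
we get $Q(x)\le(1+o(1))\,\tau\gamma x/D$ on $[1,D]$. This is the stated bound.
\end{proof}

\begin{thm}\label{thm:moments}
As $k\to\infty$, $\eps_k=(\kappa_D+o(1))/k^2$.
\end{thm}
\begin{proof}
For every $b$ we have $\phi_b(v)+D\phi_b(u)\ge(v-b)+D(b/D-u)=v-Du$. So Lemma \ref{lem:pair} gives $\eps_{2r}\ge(\kappa_D+o(1))/(4r^2)$.

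Conversely, let $\mu$ be supported in $[a,Da]$, and let $\nu$ be any measure. With $b$ and $Q$ from Lemma \ref{lem:poly}, the polynomial $Q_a(x)=aQ(x/a)$ is at least $\phi_{ab}$. Therefore
\begin{equation}\label{eq:certificate}
\Phi(\nu)\le\int Q_a\,d\nu\le\frac{\kappa_D+o(1)}{4r^2}M_1(\mu)+\int Q_a\,d(\nu-\mu).
\end{equation}
The last term vanishes when the measures match to order $2r+2$. Thus $\eps_{2r+2}\le(\kappa_D+o(1))/(4r^2)$. Since $\eps_k$ is non-increasing, the theorem follows.
\end{proof}

For binary codes the first finite threshold can be found exactly.

\begin{lemma}\label{lem:eps2}
If $D=2$, then $\eps_2=(2-\sqrt2)/4$.
\end{lemma}
\begin{proof}
Normalize the measures in \eqref{eq:epsk} to have mass $1$ and mean $1$. If $\mu$ is supported in $[a,2a]$, integrating $(x-a)(2a-x)\ge0$ gives $M_2(\mu)\le3a-2a^2\le9/8$. Equality holds for $\mu^*=\frac23\delta_{3/4}+\frac13\delta_{3/2}$.

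Let $c=\sqrt{9/8}$, $b=(1+\sqrt2)c/2$ and $Q(x)=b(1-x/c)^2$. The minimum over real $x$ of $Q(x)-jx+b(2^j-1)$ is
\[
b\big(2^j-1-j-(3-2\sqrt2)\,j(j-1)\big).
\]
This is nonnegative for $j\ge0$, since $2^j\ge1+j+\binom j2$, and for $j=-1,-2$ by direct evaluation. For $j\le-3$ and $x>0$, we have $Q(x)\ge b-(1+\sqrt2)x\ge jx-b(2^j-1)$. Thus $Q\ge\phi_b$. For $\nu$ matching $\mu$ to order $2$, we obtain
\[
\Phi(\nu)\le\int Q\,d\nu\le b\,(2-2/c)=(2-\sqrt2)/4 .
\]

For the other direction, let $\theta=(2-\sqrt2)/6$ and $\nu=\theta\delta_u+(1-2\theta)\delta_c+\theta\delta_{3/2}$. As $u\to0$, its first two moments tend to those of $\mu^*$. For every $b>0$ and every positive integer $J$,
\[
(1-2^{-J})\,\phi_b(3/2)+\phi_b(u)\ge(1-2^{-J})(3/2-b)-Ju+b(1-2^{-J}).
\]
So $\Phi(\nu)\ge\theta\big(\frac32(1-2^{-J})-Ju\big)$. Apply Lemma \ref{lem:continuity}, let $u\to0$, and then let $J\to\infty$. This gives $\eps_2\ge3\theta/2=(2-\sqrt2)/4$.
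\end{proof}

\section{Recognizing the Points of Maximum}
By \emph{sampling at rate $\lambda$} we will mean drawing a Poisson number of samples with mean $\lambda n$. The counts $N_i$ of the symbols are then independent Poisson variables with means $\lambda x_i$. When $\lambda n\to\infty$, this can be simulated with $\lceil2\lambda n\rceil$ samples, except with probability $o(1)$.

Let $N$ be Poisson with mean $\lambda x$. For a polynomial $f$, let $\hat f(N)$ be obtained by replacing each power $x^j$ in $f$ by $N(N-1)\cdots(N-j+1)/\lambda^j$. We use the standard identities
\begin{equation}\label{eq:var}
\E\hat f(N)=f(x),\qquad\Var\hat f(N)=\sum_{l\ge1}\frac{f^{(l)}(x)^2\,x^l}{l!\,\lambda^l}.
\end{equation}
They follow by comparing coefficients in $\E[(1+\alpha/\lambda)^N(1+\beta/\lambda)^N]=e^{\alpha x}e^{\beta x}e^{\alpha\beta x/\lambda}$.

\subsection{Two Tests}
The first test estimates $k$ moments.

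\begin{lemma}\label{lem:momenttest}
For every $A\ge1$ there are $C,c>0$, depending only on $A$ and $D$, with the following property. For $2\le k\le c\ln n$, there is a test with at most $Ckn^{1-1/k}$ samples and error probability at most $1/3$ which
\begin{itemize}
\item[i)] accepts every point of maximum, and
\item[ii)] rejects every $P$ for which no flat PMF $P'$ satisfies $|M_j(P)-M_j(P')|\le e^{-Ak}$ for all $j\le k$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $K$ be a large constant. Put $\rho=n^{1/k}/K$, $\lambda=k/\rho$ and $\eta=e^{-Ak}/2$. After choosing $K$, take $c$ so small that
\[
\rho\ge D,\qquad(eDK/2)^{2k}\le\sqrt n,\qquad D^{k+1}/n\le\eta/2 .
\]
Sample at rate $\lambda$, and let $\hat M_j$ be the unbiased estimate of $M_j(P)$ given by \eqref{eq:var}. Accept iff all the counts are below $2k$ and some flat PMF $P'$ has $|\hat M_j-M_j(P')|\le\eta$ for $1\le j\le k$.

If $x_1>40\rho$, then $N_1$ has mean above $40k$. By Chebyshev's inequality, the test then accepts with probability at most $1/10$. So assume $x_1\le40\rho$, as is the case for every point of maximum. For $j\le k$ and $y=\max(1,x_i)$, the variance of the estimate of $x_i^j$ is
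\[
\sum_{l=1}^j\binom jl^2\frac{l!\,x_i^{2j-l}}{\lambda^l}\le\sum_{l=1}^j\binom jl^2\rho^ly^{2k-l}\le4^k(40\rho)^ky^k .
\]
Hence $\Var\hat M_j\le(160/K)^k(1+M_k(P))$.

A flat PMF has $M_k\le D^k$. So if $M_k(P)>2(D^k+1)$, acceptance requires $\hat M_k<M_k(P)/2$. For large $K$ this has probability at most $1/10$.

In the remaining case, which includes every point of maximum, the probability that some $\hat M_j$ is in error by more than $\eta/2$ is at most
\[
16k\,e^{2Ak}(2D^k+3)(160/K)^k .
\]
For large $K$ this is at most $1/10$ for all $k\ge2$. This proves ii).

If $P$ is a point of maximum, then $\bar P$ is flat, and its first $k$ moments are within $D^{k+1}/n\le\eta/2$ of those of $P$. Also, the probability that some count reaches $2k$ is at most $n(e\lambda D/2k)^{2k}\le n^{-1/2}$. This proves i).
\end{proof}

When $\eps$ is very small, there are enough samples to locate each probability roughly. The second test then examines only the symbols near the two ends of the allowed range.

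\begin{lemma}\label{lem:localtest}
If $0<\eps\le1/\ln^2n$, then $S(n,\eps)=O(n/(\eps^2\ln^3n))$.
\end{lemma}
\begin{proof}
Put
\[
\ell=\ln n,\qquad r=\lfloor\ell/20\rfloor,\qquad w=c_0\eps\ell^2,\qquad W=6w,\qquad g=W/r^2,\qquad\lambda=4(D+3)\ell/w^2,
\]
where the constant $c_0$ is so small that $w\le1/(40D)$ and $g\le\eps/10$. Take two independent samples at rate $\lambda$. Their size has the required order. Define
\[
R(z)=\frac W{8r^2}\,T_r\Big(1+\frac{2z}W\Big)^2 .
\]
By \eqref{eq:cheb}, $R(z)\ge z_+$ for all real $z$, and $R(z)\le\frac18g\cosh^22\le2g$ on $[-W,g]$. By \eqref{eq:growth} and Cauchy's estimate on discs of radius $W$,
\begin{equation}\label{eq:cauchy}
|R^{(l)}(z)|\le l!\,121^rW^{1-l}\qquad(|z|\le W,\ l\ge0).
\end{equation}

\emph{The test.} From the first sample form $\tilde x_i=N_i/\lambda$. Let $X$ be the largest of these numbers and $Y$ the sum of the lowest $D$. Reject if $X>D+1$ or $X>Y+(D+1)w$. Otherwise consider the $O(r^2)$ candidates $b=X-w+jg$ with $0\le j\le\lceil2w/g\rceil$. For each of them put $a=b/D$ and
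\[
I_+=\{i:|\tilde x_i-b|\le5w\},\qquad I_-=\{i:|\tilde x_i-a|\le5w\},\qquad
Z_b=\frac1n\sum_{i\in I_+}R(x_i-b)+\frac1n\sum_{i\in I_-}R(a-x_i).
\]
From the second sample form the unbiased estimate $\hat Z_b$ given by \eqref{eq:var}. Accept iff $\hat Z_b\le\eps/2$ for some candidate.

\emph{Accuracy.} If $x_1>D+2$, then $X>D+1$ with probability $1-o(1)$, and the test correctly rejects. So assume $x_1\le D+2$. The Poisson tail bound gives
\[
\Pr(|\tilde x_i-x_i|>w)\le2\exp\Big(-\frac{\lambda w^2}{2(x_i+w)}\Big)\le2n^{-2}.
\]
We may therefore condition on a first sample with $|\tilde x_i-x_i|\le w$ for all $i$.

Every candidate then lies in $[X-w,X+2w]$ and is at least $1/2$. The sets $I_+$ and $I_-$ are disjoint, and all the arguments of $R$ in $Z_b$ lie in $[-W,W]$. By \eqref{eq:var} and \eqref{eq:cauchy},
\[
\Var\hat Z_b\le\frac{121^{2r}W^2}n\sum_{l=1}^{2r}\Big(\frac{2r(D+2)}{\lambda W^2}\Big)^l\le\frac{W^2}{\sqrt n}=O\Big(\frac{\eps^2\ell^4}{\sqrt n}\Big).
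\]
Here we used $121^{2r}\le\sqrt n$ and $\lambda W^2=144(D+3)\ell$. So with probability $1-o(1)$, we have $|\hat Z_b-Z_b|\le\eps/5$ for every candidate.

\emph{Points of maximum.} By \eqref{eq:criterion}, neither of the initial rejections occurs. Some candidate $b$ lies in $[x_1,x_1+g]$. For this candidate $x_i-b\le0$ for all $i$. By \eqref{eq:criterion} again, $x_{n-D+1}\ge x_1/D$, so $a-x_i\le g$ for all but $D-1$ indices. Thus $Z_b\le2g+D\,121^rW/n\le\eps/4$, and the test accepts.

\emph{Sources with $\Delta(P)\ge\eps$.} Suppose that neither initial rejection occurs, and let $b$ be any candidate. Then $x_1\le b+2w$, and the lowest $D$ of the $x_i$ have sum at least $b-(2D+3)w$. So $\nu_{\bar P}$ is supported in $[a-4w,b+2w]$. On this interval $\phi_b(x)=(x-b)_++(a-x)_+\le4w$.

Consider a symbol $i$ that is not among the $D$ averaged ones. It belongs to $I_+$ if $x_i>b$, and to $I_-$ if $x_i<a$. By Remark \ref{rem:average} and Lemma \ref{lem:deficit},
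\[
\eps\le\Delta(\bar P)\le\int\phi_b\,d\nu_{\bar P}\le Z_b+4Dw/n .
\]
Hence $Z_b\ge3\eps/4$ for every candidate, and the test rejects.
\end{proof}

\subsection{The Number of Samples Needed}
Let us now see that these tests cannot be substantially improved. Given a probability measure $\nu$, draw $X_1,\ldots,X_n$ independently from it, and give symbol $i$ the probability $X_i/\sum_jX_j$. We call this a \emph{random PMF drawn from $\nu$}. A random PMF drawn from a flat measure is always a point of maximum. The estimates in the next lemma are of the kind used in \cite{Valiant,WY}.

\begin{lemma}\label{lem:lower}
Let $\mu$ and $\nu$ be probability measures on $[x_*,x^*]\subset(0,\infty)$ that match to order $k-1$, where $k\ge2$ and $\mu$ is flat. Suppose that a random PMF drawn from $\nu$ has deficit at least $\eps$ with probability $1-o(1)$. All of these objects may depend on $n$. Then each of the following bounds holds for large $n$, provided that its right-hand side tends to infinity.
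\begin{itemize}
\item[i)] $S(n,\eps)\ge x_*kn^{1-1/k}/(40ex^*)$.
\item[ii)] If $\mu-\nu$ is supported in $[D-W,D+W]$, then $S(n,\eps)\ge x_*kn^{1-4/k}/(4eW^2)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\pi_x$ be the Poisson distribution with mean $\lambda x$, and let $V=\|\int\pi_x\,d(\mu-\nu)(x)\|_1$. We first show that $S(n,\eps)\ge\lambda nx_*/2$ whenever $nV\le1/10$ and $\lambda nx_*\to\infty$.

Suppose that a test uses fewer samples. Draw all the $X_i$ from $\mu$ or all from $\nu$, and then draw independent counts $N_i$ from $\pi_{X_i}$. The two resulting laws of $(N_1,\ldots,N_n)$ are within total variation distance $nV/2\le1/20$.

List $N_i$ copies of each symbol $i$ in a uniformly random order. Given the $X_i$ and its length, this list consists of independent samples from the random PMF. With probability $1-o(1)$ it is long enough to run the test. The test then accepts with probability at least $2/3-o(1)$ under $\mu$, and at most $1/3+o(1)$ under $\nu$. This is a contradiction.

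i) Take $\lambda=kn^{-1/k}/(20ex^*)$. Expanding the factor $e^{-\lambda x}$ in $\pi_x$ as a power series, and using $j!\ge(j/e)^j$, gives
\[
V\le\sum_{j\ge k}\frac{(2\lambda)^j}{j!}\,|M_j(\mu)-M_j(\nu)|\le\sum_{j\ge k}\Big(\frac{2e\lambda x^*}k\Big)^j\le\frac{2\cdot10^{-k}}n .
\]

ii) Take $\lambda=kn^{-4/k}/(2eW^2)$. A direct summation shows that
\[
\sum_{N\ge0}\frac{\pi_x(N)\,\pi_{x'}(N)}{\pi_D(N)}=e^{\lambda(x-D)(x'-D)/D}.
\]
By the Cauchy--Schwarz inequality with weights $\pi_D$,
\[
V^2\le\sum_{j\ge k}\frac{(\lambda/D)^j}{j!}\Big(\int(x-D)^j\,d(\mu-\nu)\Big)^2\le4\sum_{j\ge k}\Big(\frac{e\lambda W^2}k\Big)^j\le8n^{-4}.
\]
In both cases $nV\le1/10$.
\end{proof}

We can now put the pieces together.

\begin{thm}\label{thm:main}
Fix $D\ge2$, and let $n$ run through the sufficiently large powers of $D$.
\begin{itemize}
\item[i)] Fix $\eps>0$ and $k\ge2$. If $\eps>\eps_k$, then $S(n,\eps)=O(n^{1-1/k})$. If $\eps<\eps_{k-1}$, then $S(n,\eps)=\Omega(n^{1-1/k})$. The constants here may depend on $D$, $k$ and $\eps$.
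\item[ii)] There are $c,C>0$, depending only on $D$, with the following property. For each $\eta\in(0,1/2)$ there is an $\eps^*>0$ such that, whenever $1/\ln^2n\le\eps\le\eps^*$,
\[
\frac c{\sqrt\eps}\;n^{1-(1+\eta)\sqrt{\eps/\kappa_D}}\le S(n,\eps)\le\frac C{\sqrt\eps}\;n^{1-(1-\eta)\sqrt{\eps/\kappa_D}} .
\]
\item[iii)] If $0<\eps\le1/\ln^2n$, then $S(n,\eps)=\Theta(n/(\eps^2\ln^3n))$, with constants depending only on $D$.
\end{itemize}
\end{thm}
\begin{proof}
We prove iii) before ii), since ii) uses it.

i) Let $\eps>\eps_k$. Choose $A$ so that $\eps_k(1+C_ke^{-Ak})<\eps$. By Lemmas \ref{lem:deficit} and \ref{lem:continuity}, a PMF whose first $k$ moments are within $e^{-Ak}$ of those of a flat PMF has deficit below $\eps$. Lemma \ref{lem:momenttest} gives the upper bound.

Let $\eps<\eps_{k-1}$. Fix probability measures $\mu$ and $\nu$ that match to order $k-1$, with $\mu$ flat and $\Phi(\nu)/M_1(\nu)>\eps$. The support of $\nu$ is finite. So with probability $1-o(1)$, the empirical measure of $n$ draws from $\nu$ lies between $(1-o(1))\nu$ and $(1+o(1))\nu$. The random PMF has $p_1=O(1/n)$, and by Lemma \ref{lem:deficit} its deficit is then at least $\Phi(\nu)/M_1(\nu)-o(1)>\eps$. Lemma \ref{lem:lower}\,i) gives the lower bound.

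iii) The upper bound is Lemma \ref{lem:localtest}. For the lower bound, put
\[
r=\lfloor(\ln n)/(6D)\rfloor,\qquad W=20D(D+1)r^2\eps .
\]
Then $W\le1$. Apply Lemma \ref{lem:extrapolate} to $I=[D-W,D]$ with $y=1+1/(2r^2)$, so that $v=D+W/(4r^2)$. By \eqref{eq:cheb}, the measures $\mu_v$ and $\delta_v+\omega_v$ have mass at most $\cosh^21<3$. Normalize each to mass $1/2$ and add $\frac12\delta_1$, obtaining $\mu$ and $\nu$ respectively.

These match to order $2r$, the measure $\mu$ is flat, and $\nu$ has mass at least $1/6$ at $v$ and at least $1/2$ at $1$. Let $q=\lfloor n/(4D)\rfloor$. With probability $1-o(1)$, at least $q$ of $n$ draws from $\nu$ equal $v$, and at least $Dq$ equal $1$. The draws have sum at most $(D+1)n$. By Remark \ref{rem:exchange}, the deficit is then at least
\[
\frac{q\,(v-D)}{(D+1)n}\ge\frac W{20D(D+1)r^2}=\eps .
\]
Apply Lemma \ref{lem:lower}\,ii) with $k=2r+1$ and $x_*=1$. Since $n^{4/k}=O(1)$, it gives $S(n,\eps)=\Omega(nr/W^2)=\Omega(n/(\eps^2\ln^3n))$.

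ii) Taking $\eps^*$ small forces $n$ to be large, and likewise the integers $r$ below.

For the lower bound, take $r=\lfloor\frac12(1-\eta/3)\sqrt{\kappa_D/\eps}\rfloor$. Multiply the measures of Lemma \ref{lem:pair} by the constant $\theta$ that gives them mass $1$. By Chebyshev's inequality, the following hold for $n$ draws from $\theta\nu^{(r)}$ with probability $1-o(1)$, uniformly in $r$. At least $(1-o(1))\theta n$ of them equal $v$, at least $(1-o(1))D\theta n$ equal $u$, and their sum is $(1+o(1))\theta nM_1(\nu^{(r)})$. By Remark \ref{rem:exchange}, the deficit is then at least $(\kappa_D-o(1))/(4r^2)\ge\eps$. Now use Lemma \ref{lem:lower}\,i) with $k=2r+1$, noting that $k=\Theta(\eps^{-1/2})$ and $1/k\le(1+\eta)\sqrt{\eps/\kappa_D}$.

For the upper bound, take $r=\lfloor\frac12(1+\eta/2)\sqrt{\kappa_D/\eps}\rfloor$, $k=2r+2$ and $A=1+\ln(11D)$. Then $k=\Theta(\eps^{-1/2})$ and $1/k\ge(1-\eta)\sqrt{\eps/\kappa_D}$. Suppose that the first $k$ moments of $P$ are within $e^{-Ak}$ of those of a flat PMF $P'$. Use \eqref{eq:certificate} with $\nu=\nu_P$ and $\mu=\nu_{P'}$. Here $a\in[1/D,1]$, so $\|Q_a\|=O((11D)^k)$. Therefore
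\[
\Delta(P)\le\Phi(\nu_P)\le\frac{\kappa_D+o(1)}{4r^2}+O(e^{-k})<\eps .
\]
If $k$ is in the range of Lemma \ref{lem:momenttest}, that lemma gives the bound. Otherwise $\eps=\Theta(1/\ln^2n)$, and the claimed bound has order $n\ln n$. It then follows from $S(n,\eps)\le S(n,1/\ln^2n)$ and iii).
\end{proof}

\begin{remark}
Let $D=2$ and $n=2^m$. By Lemma \ref{lem:eps2}, $\Theta(\sqrt n)$ samples are needed to detect a fixed saving of more than $(2-\sqrt2)/4\approx0.146$ bits per symbol over the fixed-length code. Any smaller saving takes $\Omega(n^{2/3})$ samples. For $n=2^m\pm1$, Lemma \ref{lem:nonpower} shows that every fixed deficit can be detected with $O(\sqrt n)$ samples.
\end{remark}

\section{Concluding Remarks}
The two cases in Manickam's characterization behave very differently when the source is known only through samples. If $n$ is not a power of $D$, one collision count recognizes the point of maximum. If $n$ is a power of $D$, a source can match a point of maximum in $k$ moments and still have a deficit close to $\kappa_D/k^2$, and this is asymptotically the worst case. For fixed $\eps$, these thresholds determine the order of $S(n,\eps)$ except when $\eps$ equals one of them. We have not determined the order at those values, nor whether the thresholds are all distinct.

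\begin{thebibliography}{99}
\bibitem{Huffman} D.~A. Huffman, ``A method for the construction of minimum-redundancy codes,'' \emph{Proc. IRE}, vol.~40, no.~9, pp.~1098--1101, 1952.
\bibitem{Hwang} F.~Hwang, ``Generalized Huffman trees,'' \emph{SIAM J. Appl. Math.}, vol.~37, no.~1, pp.~124--127, 1979.
\bibitem{Manickam} S.~K. Manickam, ``Probability mass functions for which sources have the maximum minimum expected length,'' arXiv:1903.03755, 2019.
\bibitem{Geckinli} N.~Geckinli, ``Two corollaries to the Huffman coding procedure,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~3, pp.~342--344, 1975.
\bibitem{RRRS} S.~Raskhodnikova, D.~Ron, R.~Rubinfeld, and A.~Smith, ``Sublinear algorithms for approximating string compressibility,'' arXiv:0706.1084, 2007.
\bibitem{VV} G.~Valiant and P.~Valiant, ``The power of linear estimators,'' in \emph{Proc. FOCS}, 2011.
\bibitem{WY} Y.~Wu and P.~Yang, ``Minimax rates of entropy estimation on large alphabets via best polynomial approximation,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~6, 2016.
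\bibitem{JVHW} J.~Jiao, K.~Venkat, Y.~Han, and T.~Weissman, ``Minimax estimation of functionals of discrete distributions,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~5, 2015.
\bibitem{BC} T.~Batu and C.~L. Canonne, ``Generalized uniformity testing,'' in \emph{Proc. FOCS}, 2017.
\bibitem{JN} A.~Juditsky and A.~Nemirovski, ``On nonparametric tests of positivity/monotonicity/convexity,'' \emph{Ann. Statist.}, vol.~30, no.~2, 2002.
\bibitem{BCG} G.~Blanchard, A.~Carpentier, and M.~Gutzeit, ``Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$,'' \emph{Electron. J. Stat.}, vol.~12, no.~2, 2018.
\bibitem{RRSS} S.~Raskhodnikova, D.~Ron, A.~Shpilka, and A.~Smith, ``Strong lower bounds for approximating distribution support size and the distinct elements problem,'' \emph{SIAM J. Comput.}, vol.~39, no.~3, 2009.
\bibitem{Valiant} P.~Valiant, ``Testing symmetric properties of distributions,'' \emph{SIAM J. Comput.}, vol.~40, no.~6, 2011.
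\bibitem{WYunseen} Y.~Wu and P.~Yang, ``Chebyshev polynomials, moment matching, and optimal estimation of the unseen,'' \emph{Ann. Statist.}, vol.~47, no.~2, 2019.
\bibitem{DGPP} I.~Diakonikolas, T.~Gouleakis, J.~Peebles, and E.~Price, ``Collision-based testers are optimal for uniformity and closeness,'' \emph{Chicago J. Theoret. Comput. Sci.}, 2019.
\bibitem{HL} P.~G. Hoel and A.~Levine, ``Optimal spacing and weighting in polynomial prediction,'' \emph{Ann. Math. Statist.}, vol.~35, no.~4, 1964.
\end{thebibliography}

\end{document}
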